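# A one-sequence proof of existence and uniqueness for Lipschitz continuous and strongly monotone inverse variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$ and that $f:\mathcal H\to\mathcal H$ is Lipschitz continuous and strongly monotone. He and Dong (J. Inequal. Appl. 2018:351, 2018) showed that exactly one $\xi^*\in\mathcal H$ satisfies the inverse variational inequality

$$f(\xi^*)\in C,\qquad \langle \xi^*,v-f(\xi^*)\rangle\ge 0,\quad \forall v\in C.$$

We prove this theorem from the parallelogram law and the convergence of a single Cauchy sequence. The proof does not invert $f$, does not use the existence or any property of the metric projection, and quotes no fixed point theorem. The projection theorem and the contraction principle on $\mathcal H$, which earlier proofs take as tools, come out as special cases. The same argument gives an error estimate for a projection method with approximate projections.

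**MSC:** 47J20; 47H05; 49J40

**Keywords:** Inverse variational inequality; Parallelogram law; Lipschitz continuous; Strongly monotone

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are its inner product and norm, $I$ is the identity, and $C\subset\mathcal H$ is nonempty, closed and convex. Given $f:\mathcal H\to\mathcal H$, the inverse variational inequality $\mathrm{IVI}(C,f)$ asks for $\xi^*\in\mathcal H$ with

$$f(\xi^*)\in C,\qquad \langle \xi^*,v-f(\xi^*)\rangle\ge 0,\quad \forall v\in C. \tag{1}$$

Such problems arise in the control of traffic networks and economic equilibria; see [1, 3, 5, 9].

We first review what is known about solvability when $f$ is $L$-Lipschitz continuous and $\eta$-strongly monotone. Luo and Yang [6] obtained a unique solution under further restrictions on the constants, among them $L<\sqrt{2\eta}$. He and Dong removed all of these restrictions.

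**Theorem 1.1** ([4, Theorem 3.2]) *If $f:\mathcal H\to\mathcal H$ is Lipschitz continuous and strongly monotone, then $\mathrm{IVI}(C,f)$ has exactly one solution.*

Their proof applies Banach's contraction principle to invert $f$, and then checks that $f^{-1}$ is Lipschitz continuous and strongly monotone. This turns (1) into an ordinary variational inequality for $f^{-1}$, which is solved by means of the metric projection $P_C$ and a second application of the contraction principle.

The simplest earlier proof known to us is that of Dey and Reich [1, Lemma 3.1 and Theorem 3.2]. They treat inverse quasi-variational inequalities in $\mathbb R^n$, but for a fixed set $C$ their argument works in $\mathcal H$ and gives Theorem 1.1. It shows that the solutions of (1) are the fixed points of

$$h(x)=x-\lambda f(x)+\lambda P_C\big(f(x)-x/\lambda\big), \tag{2}$$

and that $h$ is a strict contraction for small $\lambda>0$. The complete argument has five parts:

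- (a) the existence and uniqueness of nearest points in $C$;
- (b) both directions of the variational characterization of $P_C$;
- (c) the firm nonexpansiveness of $P_C$, and from it the nonexpansiveness of $I-P_C$;
- (d) the contraction estimate for $I-\lambda f$;
- (e) the contraction principle.

Two limiting processes are nested here. Each value of $h$ comes from the limit of a minimizing sequence, and the solution is the limit of the iterates of $h$.

In this paper we remove the inner limit. The midpoint argument that proves (a) compares two points of almost least norm in one convex set. The same computation works when the points lie in two *different translates* of the set (Lemma 3.1). It then gives directly the estimate for which (a)–(c) were needed, so nearest points never have to be constructed.

The simplification concerns the complete argument. If (a), (b), (c) and (e) are quoted without proof, the argument of [1] takes fewer lines than ours. However, the projection theorem and the contraction principle on $\mathcal H$ are themselves special cases of Theorem 1.1 (Remark 3.1), so quoting them assumes part of the theorem. Our proof quotes neither.

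The individual ideas have earlier sources. The midpoint argument is that of Riesz [8], and (d) goes back to Zarantonello [10]. Our sequence is an inexact orbit of (2), whose exact orbits are the projection method studied in [3, 5]; see also [1, Remark 6.2]. The stability of contraction iterations under small errors is classical [7], and approximate projections of the kind used here are studied, for example, in [2]. Our contribution is to combine these ideas into an existence proof that does not pass through exact projections.

## 2 Preliminaries

All limits below are taken in norm. For $a\in\mathcal H$, $D\subset\mathcal H$ and $\lambda>0$, we write $a+D=\{a+w\mid w\in D\}$ and $\lambda D=\{\lambda w\mid w\in D\}$.

**Definition 2.1** Let $L,\eta>0$. A mapping $f:\mathcal H\to\mathcal H$ is

- (i) $L$-Lipschitz continuous if $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal H$;
- (ii) $\eta$-strongly monotone if $\langle f(x)-f(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in\mathcal H$.

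Since $L$ can always be increased, we assume that $L\ge\eta$. Our tools are the completeness of $\mathcal H$ and the parallelogram law

$$\|x+y\|^2+\|x-y\|^2=2\|x\|^2+2\|y\|^2,\quad \forall x,y\in\mathcal H. \tag{3}$$

## 3 An existence and uniqueness proof

We begin by comparing points of almost least norm in two translates of a convex set.

**Lemma 3.1** *Let $D\subset\mathcal H$ be convex, let $a,b\in\mathcal H$, and let $\varepsilon,\delta\ge0$. If $x\in a+D$ and $y\in b+D$ satisfy*

$$\|x\|^2\le\|a+w\|^2+\varepsilon,\qquad \|y\|^2\le\|b+w\|^2+\delta,\quad\forall w\in D,$$

*then $\|x-y\|^2\le\|a-b\|^2+2(\varepsilon+\delta)$.*

*Proof* Let $w\in D$ be the midpoint of $x-a$ and $y-b$. Then $(a+w)+(b+w)=x+y$, so (3) gives

$$
\begin{aligned}
\|x+y\|^2+\|x-y\|^2&\le 2\|a+w\|^2+2\|b+w\|^2+2(\varepsilon+\delta)\\
&=\|x+y\|^2+\|a-b\|^2+2(\varepsilon+\delta).\qquad\square
\end{aligned}
$$

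We now prove the theorem of He and Dong under its original hypotheses.

**Theorem 3.1** *Suppose that $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous and $\eta$-strongly monotone. Then exactly one $\xi^*\in\mathcal H$ satisfies (1).*

*Proof* Put

$$\lambda=\eta/L^2,\qquad q=\sqrt{1-\eta^2/L^2}<1,\qquad S=I-\lambda f. \tag{4}$$

Expanding the square, we find for all $x,y\in\mathcal H$ that

$$\|Sx-Sy\|^2\le(1-2\lambda\eta+\lambda^2L^2)\|x-y\|^2=q^2\|x-y\|^2. \tag{5}$$

Start from any $\xi_0\in\mathcal H$. Given $\xi_n$, the definition of an infimum lets us choose $\xi_{n+1}\in S\xi_n+\lambda C$ with

$$\|\xi_{n+1}\|^2\le\|S\xi_n+\lambda v\|^2+4^{-n},\quad\forall v\in C. \tag{6}$$

Let $d_n=\|\xi_{n+1}-\xi_n\|$. For $n\ge1$, Lemma 3.1 with $D=\lambda C$, $a=S\xi_n$ and $b=S\xi_{n-1}$, together with (5), gives $d_n^2\le q^2d_{n-1}^2+10\cdot4^{-n}$. Hence

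$$d_n\le q\,d_{n-1}+4\cdot2^{-n}.$$

Summing over $1\le n\le N$ yields $(1-q)\sum_{n=0}^N d_n\le d_0+4$ for every $N$. Thus $\{\xi_n\}$ is a Cauchy sequence; let $\xi^*$ be its limit.

The points $(\xi_{n+1}-S\xi_n)/\lambda$ lie in the closed set $C$ and converge to $(\xi^*-S\xi^*)/\lambda=f(\xi^*)$, so $f(\xi^*)\in C$. Fix $v\in C$ and $t\in(0,1]$. Applying (6) to the point $(1-t)f(\xi^*)+tv$ of $C$ and letting $n\to\infty$, we get

$$\|\xi^*\|^2\le\big\|\xi^*+t\lambda\big(v-f(\xi^*)\big)\big\|^2.$$

Expand the right side, cancel $\|\xi^*\|^2$, divide by $2t\lambda$ and let $t\to0$. This gives $\langle\xi^*,v-f(\xi^*)\rangle\ge0$, so $\xi^*$ solves (1).

If $\xi'$ is also a solution, then $\langle\xi^*,f(\xi')-f(\xi^*)\rangle\ge0$ and $\langle\xi',f(\xi^*)-f(\xi')\rangle\ge0$. Adding these gives

$$\eta\|\xi^*-\xi'\|^2\le\langle f(\xi^*)-f(\xi'),\xi^*-\xi'\rangle\le0,$$

so $\xi'=\xi^*$. $\square$

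*Remark 3.1* Theorem 3.1 contains the two existence theorems used in [1].

- (i) *The projection theorem.* Fix $z\in\mathcal H$ and take $f(x)=x+z$. With $u=\xi^*+z$, the theorem says that exactly one $u\in C$ satisfies $\langle u-z,v-u\rangle\ge0$ for all $v\in C$. Then $\|v-z\|^2\ge\|u-z\|^2+\|v-u\|^2$ for all $v\in C$, so $u$ is the unique point of $C$ nearest to $z$. This proves (a) and (b).
- (ii) *The contraction principle on $\mathcal H$.* Let $R:\mathcal H\to\mathcal H$ have Lipschitz constant $k<1$. Then $f=I-R$ is $(1+k)$-Lipschitz continuous and $(1-k)$-strongly monotone. For $C=\{0\}$, the theorem says that $R$ has exactly one fixed point.

*Remark 3.2* From the complete argument (a)–(e), our proof keeps the midpoint computation, the estimate (5), one summation, and one direction of the characterization (b). It drops the convergence of a minimizing sequence to a nearest point, the uniqueness of that point, the other direction of (b), all of (c), and the reformulation as a fixed point problem. In exchange it carries the term $4^{-n}$ in (6), and it obtains uniqueness from strong monotonicity instead of from (e).

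## 4 An approximate projection method

The construction above can be run with any tolerances that tend to zero. Keep the hypotheses of Theorem 3.1 and the notation (4), and let $\{\varepsilon_n\}_{n=0}^\infty$ be nonnegative numbers.

**Algorithm 4.1** (The approximate projection method)

Step 1: Pick $\xi_0\in\mathcal H$ and put $n:=0$.

Step 2: Put $z_n=f(\xi_n)-\xi_n/\lambda$ and find $u_n\in C$ with

$$\|u_n-z_n\|^2\le\inf_{v\in C}\|v-z_n\|^2+\varepsilon_n/\lambda^2. \tag{7}$$

Step 3: Put $\xi_{n+1}=\lambda(u_n-z_n)$, increase $n$ by one and go to Step 2.

By Remark 3.1(i), Step 2 is possible even when $\varepsilon_n=0$. In that case $\xi_{n+1}=h(\xi_n)$, which is the known exact method.

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, let $\xi^*$ be the solution of $\mathrm{IVI}(C,f)$. The iterates of Algorithm 4.1 satisfy*

$$\|\xi_{n+1}-\xi^*\|^2\le q^2\|\xi_n-\xi^*\|^2+2\varepsilon_n,\quad\forall n\ge0. \tag{8}$$

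*If $\varepsilon_n\to0$, then $\xi_n\to\xi^*$. If $\varepsilon_n\le q^{2(n+1)}$ for all $n$, then*

$$\|\xi_n-\xi^*\|\le\big(\|\xi_0-\xi^*\|^2+2n\big)^{1/2}q^n,\quad\forall n\ge1. \tag{9}$$

*Proof* We have $\lambda(v-z_n)=S\xi_n+\lambda v$ for every $v$. Hence $\xi_{n+1}\in S\xi_n+\lambda C$, and (7) is (6) with $\varepsilon_n$ in place of $4^{-n}$. Also, $\xi^*=S\xi^*+\lambda f(\xi^*)\in S\xi^*+\lambda C$, and (1) implies

$$\|\xi^*\|^2\le\big\|\xi^*+\lambda\big(v-f(\xi^*)\big)\big\|^2=\|S\xi^*+\lambda v\|^2,\quad\forall v\in C.$$

Lemma 3.1 with $\varepsilon=\varepsilon_n$ and $\delta=0$, followed by (5), gives (8).

Write $e_n=\|\xi_n-\xi^*\|^2$ and suppose that $\varepsilon_n\to0$. By (8) and induction, $e_n\le e_0+2\sup_k\varepsilon_k/(1-q^2)$. So $\ell=\limsup_n e_n$ is finite, and (8) gives $\ell\le q^2\ell$. Therefore $\ell=0$.

Finally, if $\varepsilon_n\le q^{2(n+1)}$ for all $n$, then (8) and induction give $e_n\le(e_0+2n)q^{2n}$ for $n\ge1$, which is (9). $\square$

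## 5 Concluding remarks

For a Lipschitz continuous and strongly monotone operator on a real Hilbert space, the inverse variational inequality over a nonempty closed convex set can be solved without first constructing the metric projection. One midpoint inequality makes a sequence of approximate minimizers converge directly to the solution, and the same inequality bounds the error of that sequence. The existence and uniqueness theorem is due to He and Dong, and its hypotheses are unchanged here.
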